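\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\D}{\mathbb D}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\B}{\mathbf B}
\newcommand{\E}{\mathcal E}
\newcommand{\capa}{\operatorname{cap}}

\begin{document}
\title{Poisson-Nernst-Planck equations in a highly charged Jordan domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The steady Poisson-Nernst-Planck equations for one ionic species, with a uniform normal field on the wall, are explicitly solvable in a disk. We ask how much free energy it takes to deform the disk at fixed perimeter and charge. For every rectifiable Jordan curve we find the limit of this cost as the charge tends to infinity. The limit is finite exactly for Weil-Petersson curves. For a smooth curve it equals $24\pi$ times the decrease of the logarithm of the determinant of the Dirichlet Laplacian. For a polygon the cost is an explicit multiple of the logarithm of the charge, up to a bounded error. When ions lie on both sides of the curve and the net charge is fixed above Manning's threshold, the limit is $2\pi$ times the Loewner energy plus an explicit capacity term.
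\end{abstract}

\section{Introduction}
The Poisson-Nernst-Planck (PNP) system with a single ionic species describes the distribution of an excess charge in a small compartment. Schuss, Cartailler and Holcman \cite{SCH} used it for the head of a dendritic spine. They reduced the steady state in a ball to a Liouville equation with a Neumann condition, solved it in dimensions one and two, and found that the ions gather in a thin layer at the wall when the total charge $\lambda$ is large. They left open the role of the shape. Later work treats the boundary layer in the ball \cite{Lee}, domains with funnels \cite{CSH}, and the free energy of round cavities \cite{ST}. The free energy of an undulating membrane has been computed to second order in the amplitude \cite{PJA,FDK}.

We ask here \emph{how much work is done against the ions when a highly charged circular wall is bent into another shape without being stretched}. We work in dimension two, which describes the cross-section of a long cylindrical compartment. The free energy is of order $\lambda\log\lambda$. We show that for a smooth wall the work nevertheless has a finite limit, which is a nonlocal functional of the shape. We compute the limit for every rectifiable Jordan curve and prove that it is finite precisely for Weil-Petersson curves. We also find the rate of divergence for polygons, and the limit when ions are present on both sides of the wall.

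The functionals that appear are known. They are the Polyakov-Alvarez functional \cite{Alvarez,OPS}, familiar from the conformal transformation law of the Liouville action, and the universal Liouville action of Takhtajan and Teo \cite{TT}, which Wang identified with the Loewner energy \cite{Wang}. The many known descriptions of Weil-Petersson curves are surveyed in \cite{Wang2}. The closest earlier results are those of Johansson \cite{Joh} and of Johansson and Viklund \cite{JV}. They obtain the Loewner energy, and in \cite{JV} a logarithmic corner term, from the partition function of a determinantal Coulomb gas on a curve or in a domain. In their models the wall carries no charge and the limit comes from a Fredholm determinant. Here the wall is uniformly charged and the limit comes from the nonlinear mean-field equation itself. To our knowledge this connection is new, even for smooth curves.

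Section \ref{s:pnp} sets up the model and states the main result. Sections \ref{s:poly} and \ref{s:two} concern polygons and two-sided membranes. The proofs of the theorems are in the Appendix.

\section{PNP equations in a Jordan domain}\label{s:pnp}
Let $\Omega\subset\mathbb R^2$ be the interior of a Jordan curve $\Gamma$ of finite length $L$. Suppose the cylinder over $\Omega$ holds $N$ ions of valence $z$ per unit length, and put $\lambda=(ze)^2N/\eps\eps_0kT$. In dimensionless form the density $\rho$ and the potential $u$ of \cite{SCH} satisfy
\begin{align*}
\p_t\rho&=\nabla\cdot(\nabla\rho+\rho\nabla u),& -\Delta u&=\rho&&\text{in }\Omega,\\
0&=\p_n\rho+\rho\,\p_nu,& \p_nu&=-\lambda/L&&\text{on }\Gamma,
\end{align*}
with $\int_\Omega\rho=\lambda$.

\subsection{The steady-state free energy}
In the steady state $\rho$ is proportional to $e^{-u}$, so $v=\log\rho$ solves
\begin{equation}\label{PB}
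\Delta v=e^v\ \text{ in }\Omega,\qquad \p_nv=\sigma:=\lambda/L\ \text{ on }\Gamma .
\end{equation}
We define
\begin{equation}\label{F}
F_\lambda(\Omega)=\sup_{v\in C(\overline\Omega)\cap H^1(\Omega)}\left\{\sigma\int_\Gamma v\,|dx|-\int_\Omega\Big(\tfrac12|\nabla v|^2+e^v\Big)\right\}.
\end{equation}
For smooth $\Gamma$, the maximizer of this strictly concave functional is the solution of \eqref{PB}. Green's formula then gives
\[
F_\lambda(\Omega)=\int_\Omega\Big(\rho\log\rho-\rho+\tfrac12|\nabla u|^2\Big),
\]
the usual free energy. Definition \eqref{F} makes sense for every rectifiable $\Gamma$ if the value $+\infty$ is allowed.

Dilating $\Omega$ by a factor $R$ lowers $F_\lambda$ by $2\lambda\log R$, whatever the shape. We therefore assume from now on that
\[
L=2\pi,\qquad \sigma=\lambda/2\pi .
\]
The work needed to bend the unit disk $\D$ into $\Omega$ is
\[
\E_\lambda(\Omega)=F_\lambda(\Omega)-F_\lambda(\D).
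\]

\subsubsection*{Solution in the disk}
The two-dimensional solution of \cite{SCH} has density
\begin{equation}\label{disk}
\rho(r)=\frac{8\sigma(\sigma+4)}{(\sigma+4-\sigma r^2)^2},\qquad \rho(1)=\frac{\sigma(\sigma+4)}2 .
\end{equation}
Integration gives
\[
F_\lambda(\D)=2\pi\int_0^\sigma\log\frac{x(x+4)}2\,dx .
\]

\subsubsection*{Analysis in a general domain}
Let $f:\D\to\Omega$ be a conformal map. The curve $\Gamma$ is called \emph{Weil-Petersson} if $f''/f'\in L^2(\D)$ \cite{TT,Wang2}. Such a curve has no corners, but it need not be $C^1$.

\begin{theorem}\label{t1}
Let $\Gamma$ be a rectifiable Jordan curve of length $2\pi$. Then
\begin{equation}\label{main}
\lim_{\lambda\to\infty}\E_\lambda(\Omega)=2\int_\D\left|\frac{f''}{f'}\right|^2+8\pi\log|f'(0)| .
\end{equation}
In particular, the limit is finite if and only if $\Gamma$ is a Weil-Petersson curve. Moreover, $\E_\lambda(\Omega)>0$ for every $\lambda>0$ unless $\Gamma$ is a circle.
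\end{theorem}

The proof is in Appendices \ref{a:red}--\ref{a:disk}. As an example, take $f$ proportional to $z+\delta z^{n+1}$ with $\delta$ small. The limit is then $2\pi(n-1)(n+1)^2\delta^2+O(\delta^4)$. It is cubic in the wave number $n$, whereas a surface tension is quadratic and a bending rigidity is quartic.

\subsection{Physical implication for the density at the wall}
Let $\rho_\lambda$ be the steady density, and let $\det\Delta_\Omega$ be the zeta-regularized determinant of the positive Dirichlet Laplacian.

\begin{corollary}
If $\Gamma$ is $C^\infty$ and has length $2\pi$, then
\begin{align*}
\lim_{\lambda\to\infty}\E_\lambda(\Omega)
&=\int_0^\infty\left[\frac1{2\pi}\int_\Gamma\log\rho_\lambda\,|dx|-\log\frac{\lambda(\lambda+8\pi)}{8\pi^2}\right]d\lambda\\
&=24\pi\log\frac{\det\Delta_\D}{\det\Delta_\Omega},
\end{align*}
where the integral over $\lambda$ is improper.
\end{corollary}

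\begin{proof}
By \eqref{F}, $F_\lambda$ is a supremum of affine functions of $\lambda$. It is finite on $[0,\infty)$, hence convex and continuous there, and $F_0=0$. Its derivative is almost everywhere the mean over $\Gamma$ of the maximizer $\log\rho_\lambda$. Together with \eqref{disk}, this gives the first equality. The second follows from \eqref{main} and the Polyakov-Alvarez formula \cite{Alvarez,OPS},
\[
\log\frac{\det\Delta_\D}{\det\Delta_\Omega}=\frac1{12\pi}\int_\D\left|\frac{f''}{f'}\right|^2+\frac13\log|f'(0)| .\qedhere
\]
\end{proof}

The mean of $\log\rho_\lambda$ on the wall is the logarithm of the density at an interior point plus the mean voltage drop from that point to the wall. These are the two quantities computed for the ball in \cite{SCH}. Following them as a smooth compartment is charged thus measures the determinant of its Laplacian.

\section{The free energy of a highly charged polygon}\label{s:poly}
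A corner makes \eqref{main} infinite. For a polygon the rate of divergence depends only on the angles, which may be convex or re-entrant.

\begin{theorem}\label{t2}
Let $\Omega$ be a polygon of perimeter $2\pi$ with interior angles $\pi a_j$, $0<a_j<2$. Then, as $\lambda\to\infty$,
\begin{equation}\label{corner}
\E_\lambda(\Omega)=2\pi\sum_j\frac{(1-a_j)^2}{a_j}\,\log\lambda+O(1),
\end{equation}
where the bound on the error depends on $\Omega$.
\end{theorem}

The proof is in Appendix \ref{a:poly}. The same function of the angles was found for the determinantal gas of $n$ particles, with an error $o(\log n)$, in \cite[Theorem 1.3]{JV}.

\section{A membrane with ions on both sides}\label{s:two}
Now let $\Gamma$ be a membrane in the whole plane. It carries the charge $-2\lambda$, spread uniformly, and both the ions and the field can cross it. The ions have total charge $2\lambda-q$, so the net charge is $-q$. At equilibrium $\rho$ decays like $|x|^{-q/2\pi}$. This is integrable only for $q>4\pi$, which is Manning's condensation threshold \cite{Manning}. We fix such a $q$ and set
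\begin{multline}\label{F2}
\widehat F_{\lambda,q}(\Gamma)=\sup_v\Big\{2\sigma\int_\Gamma v\,|dx|-q\gamma-\int_{\mathbb R^2}e^v\\
-\lim_{R\to\infty}\Big(\frac12\int_{|x|<R}|\nabla v|^2-\frac{q^2}{4\pi}\log R\Big)\Big\}.
\end{multline}
The supremum is over $v\in C(\mathbb R^2)\cap H^1_{\rm loc}(\mathbb R^2)$ such that $v+\frac q{2\pi}\log|x|$ has a finite Dirichlet integral near infinity and a finite limit $\gamma$ there. The Euler-Lagrange equation is $\Delta v=e^v-2\sigma\delta_\Gamma$. At a solution, Green's formula turns \eqref{F2} into $\int(\rho\log\rho-\rho)$ plus the logarithmic Coulomb energy of all the charges.

Let $f_*$ map $\D$ conformally onto the exterior of $\Gamma$, with $f_*(0)=\infty$, and put $\ph_*=\log|z^2f_*'|$. Then $e^{\ph_*(0)}=\capa\Gamma$ is the logarithmic capacity. By \cite{Wang}, the Loewner energy of $\Gamma$ is
\begin{equation}\label{IL}
I^L(\Gamma)=\frac1\pi\int_\D\left|\frac{f''}{f'}\right|^2+\frac1\pi\int_\D|\nabla\ph_*|^2+4\log\frac{|f'(0)|}{\capa\Gamma}.
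\end{equation}

\begin{theorem}\label{t3}
For every rectifiable Jordan curve $\Gamma$ of length $2\pi$ and every fixed $q>4\pi$,
\[
\lim_{\lambda\to\infty}\Big[\widehat F_{\lambda,q}(\Gamma)-\widehat F_{\lambda,q}(\p\D)\Big]
=2\pi I^L(\Gamma)+\frac{q(8\pi-q)}{4\pi}\log\capa\Gamma ,
\]
where both sides may be $+\infty$.
\end{theorem}

The proof is in Appendix \ref{a:red}. At $q=8\pi$ the limit is $2\pi I^L(\Gamma)$, which is invariant under M\"obius transformations, although a uniform charge on $\Gamma$ is not.

\section{Discussion and conclusion}
We have found that the ions resist a fixed smooth deformation of a circular wall with an energy that saturates as the charge grows. In physical units the limit is \eqref{main} multiplied by $\eps\eps_0(kT/ze)^2$ per unit length of the cylinder. Among rectifiable curves, saturation characterizes the Weil-Petersson class.

The one-dimensional solution of \cite{SCH} gives a heuristic check of the constant in \eqref{corner}. Between two highly charged walls at distance $w$, the central density, and hence the pressure, tends to $2\pi^2/w^2$. The interaction energy per unit length of wall is therefore $2\pi^2/w$. Integrating along a thin wedge $w=\pi ax$, from $x\sim1/\lambda$ to $x\sim1$, gives $(2\pi/a)\log\lambda$. This agrees with \eqref{corner} as $a\to0$.

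The proofs use conformal mapping and do not apply to a three-dimensional spine head. We have also not shown that the $O(1)$ term in \eqref{corner} converges.

\section{Appendix}
We first reduce Theorem \ref{t3} and formula \eqref{main} to one statement in the disk. We prove its lower bound with an equipotential wall, and its upper bound with a trial density that is a radial equilibrium on each ray. We then treat finite charges and polygons.

We write $\oint$ for integration over the unit circle with respect to $d\theta$, and $\int$ without limits for area integration over $\D$. The classical facts on conformal maps and Hardy spaces that we use are in \cite{Pom,Duren}.

\subsection{Reduction to the unit disk}\label{a:red}
Let $\ph$ be either $\log|f'|$ or $\ph_*$. It is harmonic in $\D$. Since $\Gamma$ is rectifiable, $e^\ph$ is the modulus of a function in the Hardy class of exponent one, and arc length on $\Gamma$ corresponds to $e^\ph d\theta$. Thus $\oint e^\ph=2\pi$. Also $\int e^{2\ph}<\infty$.

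Fix $\alpha>0$ and $\beta\in\mathbb R$. For $V\in C(\overline\D)\cap H^1(\D)$ put
\[
J(V)=\oint(\sigma e^\ph-\beta)V-\int\Big(\tfrac12|\nabla V|^2+|z|^{2\alpha-2}e^{V+2\ph}\Big),
\]
and define
\begin{gather*}
c=\log\frac{\sigma^2}2,\qquad S=2\int|\nabla\ph|^2+8\pi\alpha\,\ph(0),\\
A(\sigma)=2\pi\Big[(\sigma-\beta)c-2\sigma+4\alpha\log\frac\sigma{4\alpha}+4\alpha\Big].
\end{gather*}
The function $A$ does not depend on the curve, and $S$ may be $+\infty$.

\begin{proposition}
As $\sigma\to\infty$:

{\rm(a)} there are functions $V_\sigma$, equal to $c$ near the unit circle, such that $\liminf\,[J(V_\sigma)-A(\sigma)]\ge S$;

{\rm(b)} $\limsup\,[\sup J-A(\sigma)]\le S$.
\end{proposition}

\begin{proof}[Proof of \eqref{main}]
Under $V=v\circ f$, the functional in \eqref{F} becomes $J(V)$ with $\ph=\log|f'|$, $\alpha=1$ and $\beta=0$. Apply the Proposition to $\Omega$ and to $\D$, subtract, and use $|\nabla\ph|=|f''/f'|$.
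\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Split \eqref{F2} into an interior and an exterior part, giving each half of the integral over $\Gamma$. The interior part has just been treated. In the exterior, write $v\circ f_*=V+p\log|z|$ with $p=q/2\pi$. Then $V\in C(\overline\D)\cap H^1(\D)$ and $\gamma=V(0)+p\log\capa\Gamma$. The integral of $e^v$ becomes $\int|z|^{p-4}e^{V+2\ph_*}$. The exterior contribution to $\frac12\int_{|x|<R}|\nabla v|^2$ is
\[
\frac12\int|\nabla V|^2+p\Big(\oint V-2\pi V(0)\Big)+\pi p^2\log\frac R{\capa\Gamma}+o(1).
\]
The terms in $V(0)$ cancel, so the exterior part equals
\[
J(V)-\frac{q^2}{4\pi}\log\capa\Gamma,\qquad\text{with }\ \ph=\ph_*,\quad\alpha=\frac q{4\pi}-1,\quad\beta=p .
\]
Part (b) bounds each of the two parts from above. The two functions from (a) both give $v=c$ on $\Gamma$, so they glue to an admissible $v$ and provide the matching lower bound. Subtracting the result for the circle, and using $8\pi\alpha=2q-8\pi$ and \eqref{IL}, gives the theorem.
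\end{proof}

\subsection{Liouville equation with an equipotential wall}\label{a:low}
We prove (a). For each large $\sigma$ choose $t\in(1-1/\sigma,1)$ so close to $1$ that
\[
e^c\int_{t<|z|<1}|z|^{2\alpha-2}e^{2\ph}\le1/\sigma,
\]
and put $\ph_t(z)=\ph(tz)$. Let $V$ minimize $\int(\frac12|\nabla V|^2+|z|^{2\alpha-2}e^{V+2\ph_t})$ over $c+H^1_0(\D)$. Truncation shows that $V\le c$. Hence $\Delta V=|z|^{2\alpha-2}e^{V+2\ph_t}$ is integrable to a power larger than one. So $V$ is continuous on $\overline\D$ and smooth away from $0$. Set
\[
W=V+2\ph_t+(2\alpha-2)\log|z|,\qquad m=\int e^W .
\]
Then $\Delta W=e^W$ in the punctured disk. We take $V_\sigma(z)=V(z/t)$ for $|z|<t$ and $V_\sigma=c$ elsewhere, which gives
\begin{equation}\label{l0}
J(V_\sigma)\ge2\pi(\sigma-\beta)c-\frac12\int|\nabla V|^2-m-\frac1\sigma .
\end{equation}

We shall use the following comparison principle. Let $W_1,W_2$ solve $\Delta W=e^W$ in the punctured disk, with $W_1\le W_2$ on the circle and $W_1-W_2$ bounded above near $0$. Then $W_1\le W_2$, because $(W_1-W_2)_+$ is bounded and subharmonic.

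\subsubsection*{Step 1: Liouville's representation}
The metric $\frac12e^W|dz|^2$ has curvature $-1$. By Liouville's theorem,
\begin{equation}\label{liou}
e^W=\frac{8|G'|^2}{(1-|G|^2)^2},
\end{equation}
where $G$ is a multivalued, locally univalent map of the punctured disk into $\D$. Its branches are local isometries into the hyperbolic plane and differ by automorphisms of $\D$.

Since $e^W\asymp|z|^{2\alpha-2}$, a radius has finite length and the length of a small circle tends to zero. So $G$ has a limit as $z\to0$ along a radius, and the monodromy fixes this limit. Move the limit to $0$. The monodromy is then a rotation, so $G$ is a positive power of $z$ times a holomorphic function that is nonzero at $0$. The growth of $e^W$ determines the power, and after a rotation
\[
G=z^\alpha h(z),\qquad h(0)>0,\qquad \alpha h+zh'\neq0\ \text{ in }\D .
\]
The metric has finite diameter, so $G$ extends continuously to the circle with $|G|<1$. Hence $|h|<1$.

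\subsubsection*{Step 2: the field energy}
Put $b=-\log(1-|G|^2)$. By \eqref{liou}, $V-c=2(b-H)$, where
\begin{equation}\label{H}
H=\ph_t-\log|\alpha h+zh'|+\log(\sigma/4).
\end{equation}
Thus $H$ is the harmonic extension of the boundary values of $b$, and
\[
\frac12\int|\nabla V|^2=2\int|\nabla b|^2-2\int|\nabla H|^2,\qquad
2|\nabla b|^2=e^W-\frac{8|G'|^2}{1-|G|^2}.
\]
If $G^n=\sum_{k\ge0}c_kz^{n\alpha+k}$, then
\[
\int|(G^n)'|^2=\pi\sum_k(n\alpha+k)|c_k|^2\ge\frac{n\alpha}2\oint|G|^{2n}.
\]
Therefore
\[
\int\frac{|G'|^2}{1-|G|^2}=\sum_{n\ge1}\frac1{n^2}\int|(G^n)'|^2\ge\frac\alpha2\oint b=\pi\alpha H(0).
\]
Since $h(0)<1$, we have $H(0)\ge\ph(0)+\log(\sigma/4\alpha)$. We conclude that
\begin{equation}\label{l1}
\frac12\int|\nabla V|^2\le m-8\pi\alpha\Big(\ph(0)+\log\frac\sigma{4\alpha}\Big)-2\int|\nabla H|^2 .
\end{equation}

\subsubsection*{Step 3: $h\to1$ locally uniformly}
In this step $f$ denotes whichever of $f,f_*$ defines $\ph$. Let $O$ be a Jordan domain on the sphere that contains the closure of $f(\D)$. Let $\chi:O\to\D$ be conformal with $\chi(f(0))=0$, and put $g=\chi\circ f$. We may take for $\p O$ a level curve of the conformal map of the other side of $\Gamma$. By Carath\'eodory's kernel theorem, $|g'(0)|$ can then be made as close to $1$ as we wish.

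Fix $O$. On $\frac12\le|z|<1$, the modulus $|g|$ stays away from $0$ and $1$, and $|g'|\le Ce^\ph$. Define $\underline W$ by \eqref{liou} with $g(tz)^\alpha$ in place of $G$. For large $\sigma$ we have, on the circle,
\[
\underline W\le C'+2\ph_t\le c+2\ph_t=W .
\]
By comparison $\underline W\le W$, and letting $z\to0$ gives $h(0)\ge|tg'(0)|^\alpha$. Hence $h(0)\to1$. Since $|h|<1$, it follows that $h\to1$ locally uniformly.

\subsubsection*{Step 4: the total charge}
We claim that
\begin{equation}\label{l2}
m\le2\pi\sigma-4\pi\alpha+o(1).
\end{equation}
Bol's inequality \cite{Bol,Oss} states that a topological disk with a smooth metric of curvature $-1$, area $\mathcal A$ and boundary length $\mathcal L$ satisfies $\mathcal L^2\ge\mathcal A(4\pi+\mathcal A)$. For $\alpha=1$ our metric is smooth, with $\mathcal A=m/2$ and $\mathcal L^2=\frac12e^c(\oint e^{\ph_t})^2\le2\pi^2e^c$. Hence
\begin{equation}\label{bol}
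m(m+8\pi)\le8\pi^2e^c .
\end{equation}
As $e^c=\sigma^2/2$, this gives $m\le2\pi\sigma-4\pi+4\pi/\sigma$.

For $\alpha\ne1$, let $W^1,m^1$ correspond to $\alpha=1$ and the same $\ph_t$. Then $W=W^1$ on the circle. If $\alpha<1$, comparison gives $W\ge W^1$, so
\[
0\ge\oint\p_n(W-W^1)=m+4\pi(\alpha-1)-m^1 .
\]
If $\alpha>1$, comparison gives $W\le W^1$. By Step 3 and Fatou's lemma,
\[
\liminf\,(m^1-m)\ge\int\left[\frac8{(1-|z|^2)^2}-\frac{8\alpha^2|z|^{2\alpha-2}}{(1-|z|^{2\alpha})^2}\right]=4\pi(\alpha-1).
\]
This proves \eqref{l2} in all cases.

Inserting \eqref{l1} and \eqref{l2} into \eqref{l0}, we obtain
\begin{equation}\label{low}
J(V_\sigma)\ge A(\sigma)+8\pi\alpha\,\ph(0)+2\int|\nabla H|^2-o(1).
\end{equation}
By \eqref{H} and Step 3, $\nabla H\to\nabla\ph$ pointwise. Fatou's lemma gives (a), whether or not $S$ is finite. \qed

\subsection{A trial density that is radial on each ray}\label{a:up}
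We prove (b), and may assume $\int|\nabla\ph|^2<\infty$. The radial limits of $\ph$ then coincide with its Sobolev trace, and $\oint\ph=2\pi\ph(0)$. Both $e^\ph$ and $\sup_r|\ph(re^{i\theta})|$ are square integrable on the circle. These facts justify the integrations below.

\subsubsection*{Step 1: radial equilibria}
For $s>0$ and $0\le r\le1$ let
\[
M_s(r)=\frac{4\alpha s\,r^{2\alpha}}{s+4\alpha-s\,r^{2\alpha}},
\]
which increases from $0$ to $s$. It equals $rV'(r)$ for the radial solution of $\Delta V=r^{2\alpha-2}e^V$ with $V'(1)=s$. Direct integration gives
\begin{align}
T(s)&:=\int_0^1\frac{M_s^2}{2r}\,dr=s-4\alpha\log\Big(1+\frac s{4\alpha}\Big),\nonumber\\
P(s)&:=T(s)+\int_0^1M_s'\,\big(\log(r^{1-2\alpha}M_s')-1\big)\,dr\nonumber\\
&\phantom{:}=s\log\frac{s^2}2-2s+4\alpha\log\frac s{4\alpha}+(s+4\alpha)\log\Big(1+\frac{4\alpha}s\Big).\label{P}
\end{align}
From now on $s=s(\theta)=\sigma e^{\ph(e^{i\theta})}$. As $\sigma\to\infty$, the last term of \eqref{P} decreases to $4\alpha$. It is integrable in $\theta$ because $\ph$ is. Hence
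\begin{equation}\label{intP}
\oint P(s)=A(\sigma)+2\pi\beta c+8\pi\alpha\,\ph(0)+2\oint s\ph+o(1).
\end{equation}

\subsubsection*{Step 2: a bound by duality}
Let $k(\theta)$ be a bounded function such that
\begin{equation}\label{k}
\oint k=-2\pi\beta,\qquad s\ge\max(1,2|k|)\ \text{ wherever }k\neq0 .
\end{equation}
Let $\psi\in H^1(\D)$ be harmonic with $\p_n\psi=k+\beta$. With $w=1+k/s$, define a field and a density by
\[
\B_0=\frac{M_s(r)}r\,\mathbf e_r,\qquad \B=w\B_0,\qquad \nu=w\,\frac{M_s'(r)}r\ge0 .
\]
Since $T(s)\le s$, these fields are square integrable, and
\begin{equation}\label{BB}
\int|\B-\B_0|^2\le2\oint k^2/s .
\end{equation}
Integration by parts along almost every ray gives
\begin{equation}\label{ray}
\oint(s+k)V=\int(\B\cdot\nabla V+\nu V)
\end{equation}
for every admissible $V$, and also for $V=\ph$. Subtracting $\oint(k+\beta)V=\int\nabla\psi\cdot\nabla V$, we find
\[
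J(V)=\int\Big[(\B-\nabla\psi)\cdot\nabla V-\tfrac12|\nabla V|^2+\nu V-r^{2\alpha-2}e^{V+2\ph}\Big].
\]
Maximizing pointwise in $\nabla V$ and in $V$ gives
\begin{equation}\label{dual}
\sup J\le\int\Big[\tfrac12|\B-\nabla\psi|^2+\nu\big(\log(r^{2-2\alpha}\nu)-1\big)-2\nu\ph\Big].
\end{equation}
On one ray, the integral of $\frac12|\B|^2+\nu(\log(r^{2-2\alpha}\nu)-1)$ with respect to $r\,dr$ is
\[
wP(s)+(w^2-w)T(s)+sw\log w=:P(s)+k\log\frac{s^2}2+\mathcal R .
\]
The formulas for $T$ and $P$, together with \eqref{k}, give
\begin{equation}\label{R}
|\mathcal R|\le C|k|\,\frac{|k|+\log(2+s)}s .
\end{equation}
Now use $\log(s^2/2)=c+2\ph$, formula \eqref{intP}, and \eqref{ray} with $V=\ph$. Then \eqref{dual} becomes
\begin{multline}\label{up}
\sup J\le A(\sigma)+8\pi\alpha\,\ph(0)+\oint\mathcal R\\
+\int\B\cdot\nabla(2\ph-\psi)+\frac12\int|\nabla\psi|^2+o(1),
\end{multline}
where the $o(1)$ does not depend on $k$.

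\subsubsection*{Step 3: the limit of the trial field}
Let $\eta$ be harmonic with finite Dirichlet integral. We claim that
\begin{equation}\label{weak}
\int\B_0\cdot\nabla\eta\longrightarrow2\int\nabla\ph\cdot\nabla\eta\qquad\text{as }\sigma\to\infty .
\end{equation}
With $\eta_r(z)=\eta(rz)$, the left side is $\int_0^1\frac{dr}r\oint M_{s(\theta)}(r)\,\p_n\eta_r$. For fixed $r<1$, the function $x\mapsto M_{\sigma e^x}(r)$ is smooth, bounded and Lipschitz. So $z\mapsto M_{\sigma e^{\ph(z)}}(r)$ lies in $H^1(\D)$ and has trace $M_{s(\theta)}(r)$. Green's formula gives
\begin{equation}\label{kernel}
\int\B_0\cdot\nabla\eta=\int\nabla\ph(z)\cdot\left[\int_0^1r\,(\nabla\eta)(rz)\,\kappa_{\sigma e^{\ph(z)}}(r)\,dr\right],
\end{equation}
where, for $x>0$,
\[
\kappa_x(r)=\frac xr\,\p_xM_x(r)=\frac{16\alpha^2x\,r^{2\alpha-1}}{(x+4\alpha-xr^{2\alpha})^2},\qquad\int_0^1\kappa_x\,dr=\frac{2x}{x+4\alpha}.
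\]
As $x\to\infty$, the measure $\kappa_x\,dr$ tends to a mass $2$ at $r=1$. Hence the bracket in \eqref{kernel} tends to $2\nabla\eta(z)$ for each $z\in\D$.

The bracket is bounded by $2\sup_{r\le1}|\nabla\eta(rz)|$. This function is in $L^2(\D)$, by the Hardy-Littlewood maximal theorem applied to the holomorphic function $\p_z\eta$ on each circle centered at $0$. The bound justifies the change of order of integration in \eqref{kernel}, and dominated convergence gives \eqref{weak}.

\subsubsection*{Step 4: conclusion}
Fix a bounded $k$ with $\oint k=-2\pi\beta$ that vanishes outside $\{|\ph|\le n\}$ for some $n$. Then \eqref{k} holds for large $\sigma$, and the right sides of \eqref{BB} and \eqref{R} tend to zero, the latter uniformly. By \eqref{up} and \eqref{weak},
\begin{align*}
\limsup\,[\sup J-A(\sigma)]&\le8\pi\alpha\,\ph(0)+2\int\nabla\ph\cdot\nabla(2\ph-\psi)+\frac12\int|\nabla\psi|^2\\
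&=S+\frac12\int|\nabla(\psi-2\ph)|^2 .
\end{align*}
To make the last integral small, approximate $2\ph$ in the Dirichlet norm by a harmonic polynomial $\tilde\psi$. Take
\[
k=(\p_n\tilde\psi-\beta+\delta_n)\,\mathbf 1_{\{|\ph|\le n\}},
\]
where the constants $\delta_n\to0$ ensure that $\oint k=-2\pi\beta$. As $n\to\infty$, $k+\beta\to\p_n\tilde\psi$ in $L^2$ of the circle, so $\nabla\psi\to\nabla\tilde\psi$ in $L^2(\D)$. This proves (b). \qed

\subsection{Minimality of the disk at every charge}\label{a:disk}
We prove the last assertion of Theorem \ref{t1}. Take $\ph=\log|f'|$, $\alpha=1$ and $\beta=0$. In this subsection $c\in\mathbb R$ and $t\in(0,1)$ are free parameters. Let $Y(c)$ be the minimum value in the problem that defines $V$ in Appendix \ref{a:low}. Let $Y_0(c)$ and $m_0(c)$ be the minimum and the charge for $\ph=0$.

Writing $V=c+V_0$ shows that $Y$ is a concave function of $e^c$, with $Y'(c)=m(c)$ almost everywhere. Inequality \eqref{bol} holds for every $c$, and by \eqref{disk} it is an equality for $m_0$. Hence $m\le m_0$, and $Y_0-Y$ is nondecreasing.

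The competitor $V=c$ gives $Y(c)\le e^c\int e^{2\ph_t}\le e^c|\Omega|$. On the other hand, $Y_0(c)\ge m_0(c)\sim\pi e^c$ as $c\to-\infty$. If $\Gamma$ is not a circle, then $|\Omega|<\pi$. So $Y_0(c)-Y(c)$ has a positive lower bound independent of $t$, first for very negative $c$ and then, by monotonicity, for every $c$.

Choose $e^c=\sigma(\sigma+4)/2$, so that $F_\lambda(\D)=\lambda c-Y_0(c)$. The test function $V(z/t)$, extended by $c$, gives $F_\lambda(\Omega)\ge\lambda c-Y(c)-o(1)$ as $t\to1$. Therefore $\E_\lambda(\Omega)>0$. \qed

\subsection{Estimates in a polygon}\label{a:poly}
We prove Theorem \ref{t2}. Here $\alpha=1$, $\beta=0$, again $c=\log(\sigma^2/2)$, and constants may depend on $\Omega$. Note that $F_\lambda(\D)=A(\sigma)+o(1)$. By the Schwarz-Christoffel formula,
\[
\ph=\text{const}+\sum_j(a_j-1)\log|z-\zeta_j|,\qquad|\zeta_j|=1,\qquad\sum_j(1-a_j)=2 .
\]

\subsubsection*{The upper bound}
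The derivation of \eqref{up} remains valid, because $\oint\ph=2\pi\ph(0)$ and $s\sup_r|\ph(re^{i\theta})|$ is integrable. Put $\eps_j=(K/\sigma)^{1/a_j}$ and $I_j=\{\zeta_je^{iy}:\eps_j<y<2\eps_j\}$, and take
\[
k=k_0+2\pi\sum_j(1-a_j)\,\eps_j^{-1}\mathbf 1_{I_j}.
\]
Here $k_0$ is a fixed smooth function that vanishes near the points $\zeta_j$ and has $\oint k_0=-4\pi$. On $I_j$ we have $s\asymp K/\eps_j$. So \eqref{k} holds for a large fixed $K$ and all large $\sigma$. Both $\oint|\mathcal R|$ and $\oint k^2/s$ are at most $C\oint|k|=O(1)$.

We may take
\[
\psi(z)=-\frac1\pi\oint k\log|z-e^{i\theta}|=\psi_0+2\sum_j(a_j-1)\psi_j ,
\]
where $\psi_0$ is fixed and smooth on $\overline\D$, and $\psi_j$ is the mean of $\log|z-\zeta|$ over $\zeta\in I_j$. Let $\eta_j=\log|z-\zeta_j|-\psi_j$. Differentiating under the mean gives
\begin{equation}\label{eta}
|\nabla\eta_j|\le\frac{C\eps_j}{|z-\zeta_j|^2}\quad\text{for }|z-\zeta_j|\ge3\eps_j,\qquad\int_{|z-\zeta_j|<3\eps_j}|\nabla\psi_j|^2\le C .
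\end{equation}
Hence $\int|\nabla\psi_j|^2=\pi\log(1/\eps_j)+O(1)$, and the cross terms in $\int|\nabla\psi|^2$ are bounded. So
\[
\frac12\int|\nabla\psi|^2=2\pi\sum_j\frac{(1-a_j)^2}{a_j}\log\sigma+O(1).
\]

By \eqref{up}, it remains to bound $\int\B\cdot\nabla\psi_0$ and $\int\B\cdot\nabla\eta_j$. The first is $O(1)$ by \eqref{BB} and \eqref{kernel}, which applies because $\nabla\ph$ is integrable and $\nabla\psi_0$ is bounded. For the second we use $|\B|\le C\min(s,(1-r)^{-1})$ and label the rays by their end points $\zeta_je^{iy}$, $|y|\le\pi$.

In the sector $|y|<6\eps_j$ the integral of $s$ is $O(1)$, so $\B$ is bounded in $L^2$ there. By \eqref{eta}, $\nabla\eta_j$ is bounded in $L^2$, apart from the term $\nabla\log|z-\zeta_j|$ on $|z-\zeta_j|<3\eps_j$. That term contributes at most
\[
C\int_{|y|<6\eps_j}s\log(2+\eps_j/|y|)\,dy=O(1).
\]
Each remaining ray contributes at most $C\eps_jy^{-2}\log(2+s|y|)$. For $|y|$ below a small fixed number, $s|y|\asymp(|y|/\eps_j)^{a_j}$, so these rays contribute $O(1)$ in total. The others contribute $O(\eps_j\log\sigma)$. This proves the upper bound in \eqref{corner}.

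\subsubsection*{The lower bound}
We make Step 3 of Appendix \ref{a:low} quantitative. Let $\ell=4/\sigma$, let $d(x)$ be the distance from $x$ to $\Gamma$, and let $O$ be the $\ell$-neighborhood of $\Omega$. For small $\ell$, $O$ is simply connected and every point of $\Gamma$ is within $C\ell$ of $\p O$.

Denote conformal radii by $r_\Omega$ and $r_O$. The function $\log(8/r_O^2)$ solves $\Delta v=e^v$, and it is at most $c$ on $\Omega$ because $r_O\ge\ell$ there. By comparison,
\[
e^{W(z)}\ge\frac{8t^2|f'(tz)|^2}{r_O(f(tz))^2}.
\]
For $\alpha=1$ the error in \eqref{low} is $O(1/\sigma)$ uniformly in $t$. Keep $\sigma$ fixed and let $t\to1$ along a sequence for which $G$ converges locally uniformly. By the last inequality, the limit is locally univalent. We still denote it by $G$, and define $W$ by \eqref{liou}. Fatou's lemma gives
\begin{equation}\label{lowp}
\E_\lambda(\Omega)\ge2\int\big|\nabla(\ph-\log|G'|)\big|^2-C .
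\end{equation}
Let $W_0=\log(8/(1-|z|^2)^2)$ and $U=W_0-W$. The Schwarz-Pick lemma and the comparison above give
\[
0\le U(z)\le2\log\frac{r_O(x)}{r_\Omega(x)},\qquad x=f(z).
\]

The quantity $\log(r_O/r_\Omega)(x)$ is the mean, with respect to harmonic measure on $\Gamma$, of the Green function of $O$ with pole $x$. At $y\in\Gamma$ this Green function equals $\log\coth(\delta/2)$, where $\delta$ is the hyperbolic distance from $x$ to $y$ in $O$. Koebe's theorem gives $\delta\ge\frac12\log(1+d(x)/C\ell)$. Hence
\[
0\le U(z)\le C\big(\ell/d(f(z))\big)^{1/2}\qquad\text{whenever }d(f(z))\ge\ell .
\]

Fix $z$ for which $\tau=(\ell/d(f(z)))^{1/2}$ is small. We have $d(f(\xi))\asymp(1-|\xi|)|f'(\xi)|$ for $\xi\in\D$. The formula for $\ph$, with $a_j>0$, then shows that $d(f(\xi))\ge d(f(z))/C$ for $\xi$ on the segment $[0,z]$. So $U\le C\tau$ on the disk of radius $(1-|\xi|)/2$ about each such $\xi$. Interior estimates for $\Delta U=e^{W_0}(1-e^{-U})$ give
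\[
|\nabla^iU(\xi)|\le C\tau(1-|\xi|)^{-i},\qquad i=1,2 .
\]
Put $Z=G''/G'$. By \eqref{liou}, $Z(0)=W_z(0)$ and $Z'-\frac12Z^2=W_{zz}-\frac12W_z^2$. Both right sides vanish for $W=W_0$. Therefore, on the segment,
\[
|Z(0)|\le C_1\tau,\qquad\big|Z'-\tfrac12Z^2\big|\le C_1\tau(1-|\xi|)^{-2}.
\]
As long as $(1-|\xi|)|Z|\le2C_1\tau$, integration from $0$ improves this bound to $C_1\tau+2C_1^2\tau^2$. If $2C_1\tau<1$, the bound thus persists up to $z$. In the variable $x=f(z)$ it reads
\begin{equation}\label{Z}
\big|\nabla\big(\log|G'|\circ f^{-1}\big)\big|\le C\ell^{1/2}d^{-3/2}\qquad\text{whenever }d\ge K_1^2\ell,
\end{equation}
for a large constant $K_1$.

Let $\varrho(x)$ be the distance to the nearest vertex, and put
\[
\Sigma=\{x\in\Omega:\ d\ge K_1(\ell\varrho)^{1/2}\},\qquad\Phi=\ph\circ f^{-1}.
\]
Since $\varrho\ge d$, estimate \eqref{Z} holds on $\Sigma$. By reflection, near the vertex $x_j$ the map $f^{-1}$ is a univalent analytic function of $(x-x_j)^{1/a_j}$. So
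\[
|\nabla\Phi|=\frac{|1-a_j|}{a_j\varrho}+O(\varrho^{-1/2})
\]
near $x_j$, and $\nabla\Phi$ is bounded away from the vertices. A small circle of radius $\varrho>\ell$ about $x_j$ meets $\Sigma$ in an angle $\pi a_j-O((\ell/\varrho)^{1/2})$. It follows that
\begin{align*}
\int_\Sigma|\nabla\Phi|^2&=\pi\sum_j\frac{(1-a_j)^2}{a_j}\log\frac1\ell+O(1),\\
\int_\Sigma|\nabla\Phi|\,\ell^{1/2}d^{-3/2}&\le C+C\int_\ell^1\Big(\frac\ell\varrho\Big)^{1/4}\frac{d\varrho}\varrho=O(1).
\end{align*}
Restrict the integral in \eqref{lowp} to $f^{-1}(\Sigma)$, change variables, and use $|\mathbf a-\mathbf b|^2\ge|\mathbf a|^2-2|\mathbf a||\mathbf b|$ together with \eqref{Z}. This gives the lower bound in \eqref{corner}. \qed

\end{document}
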